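\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{corol}{{\bf Corollary}}
\newtheorem{asp}{{\bf Assumption}}
\newtheorem{remark}{{\bf Remark}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\V}{\tilde{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{A short proof of stochastic stability for event-triggered anytime control with multiple control laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event-triggered sequence-based anytime control (E-SAC) copes with packet loss and scarce processor time by buffering predicted inputs. Dang, Ling and Quevedo analysed it through a Markov jump model in which a common Lyapunov function has a growth factor in each mode and is bounded whenever the trigger is off. Their main theorem states that, if a certain linear system has a positive solution, then the mean of this function, when initially finite, stays below a decaying exponential plus a constant. This note gives a simpler proof with the same constants. We track the first moment only while the trigger is on, so that the trigger becomes an input to a scalar recursion. One chain of inequalities then replaces the three-case conditional drift argument. The proof also yields an additive constant that is never larger, and sometimes smaller, than the original one.
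\end{abstract}

\section{Introduction}
A controller that shares its processor and its network with other tasks cannot count on producing a fresh input at every sampling instant. Anytime control \cite{bhattacharya} adapts the computation to the resources at hand. In the sequence-based scheme of \cite{sac}, spare processor time is spent on future inputs, which are kept in a buffer.

In \cite{esac}, this scheme was combined with a threshold trigger and an erasure channel. The resulting E-SAC loop was analysed by a drift condition at the random times when the buffer is empty. In \cite{dlq}, Dang, Ling and Quevedo treated E-SAC with a coarse and a fine control law. They introduced a Markov jump system with event-triggering (E-MJS), proved a general stability theorem for it \cite[Theorem~1]{dlq}, and deduced the conditions for the individual schemes. In \cite{liu}, a cycle-cost method was developed for a related loop with two channels and two buffers. In \cite{chatterjee}, excursions from a target set were used to bound the moments of more general hybrid processes.

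The only proof of the E-MJS theorem that we know is the original one \cite[Appendix~C]{dlq}. It builds a random Lyapunov function, with an auxiliary weight for the untriggered mode, and establishes a conditional drift inequality in three cases. It then iterates conditional expectations, using the Markov property of the joint process of state and mode. Finally, it integrates over the initial law, separately for discrete and continuous laws.

In this note we prove the theorem without these steps. Our argument concerns a sequence of numbers: the weighted first moment of the Lyapunov function on the event that the trigger is on. This moment contracts, except for what is added when the trigger switches on. A switch requires the trigger to be off at one instant and on at the next, and this observation alone produces the required constant.

Moments resolved by mode are a standard tool for jump linear systems \cite{costa}. For first moments of positive systems, see \cite{bolzern} and especially \cite[Proposition~3.8]{ogura}, which is the closest precedent for our recursion but has no trigger. The weights and their contraction property are those of \cite{dlq}. Our contribution is the treatment of the trigger. No result from these works is used in the proofs.

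Section II recalls E-SAC, and Section III describes the E-MJS model. Section IV states the theorem. Section V applies it to E-SAC, Section VI gives an example, and Section VII concludes. The proof of the theorem is Appendix A, and it depends only on Sections III-B and IV.

\textit{Notation:} For a random variable $X\geq0$ and an event $A$, $\E\{X;A\}$ is the mean of $X$ times the indicator of $A$. Between vectors, $\succ$ and $\geq$ are understood entrywise. The vector of ones is $\one$, and $\mathbf e_j$ is the $j$-th unit vector. A matrix is Schur stable if its spectral radius is below one. All maps are measurable, and $0^0=1$.

\section{Review: E-SAC schemes}
The plant is noise-free and obeys $x_{k+1}=f(x_k,u_k)$. Its state is transmitted only if $|x_k|>d$, where $d>0$. In that case the controller obtains $N_k\in\{0,\dots,N_{\max}\}$ processing units, with $N_k=0$ after a dropout. Conditionally on $x_k$ and the past, $N_k=j$ has a fixed probability $l_j$. If packets arrive with probability $q$, and $j$ units are then available with probability $p_j$, we have $l_0=1-q+qp_0$ and $l_j=qp_j$ for $j\geq1$.

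\begin{asp}\label{as:laws}
One evaluation of the coarse law $\kappa_1$ costs one unit, and one evaluation of the fine law $\kappa_2$ costs $\eta\in\{1,\dots,N_{\max}\}$ units. There are class-$\mathcal K_\infty$ functions $\varphi_1,\varphi_2$, a function $V$, and constants $\alpha>0$, $\rho_1,\rho_2\geq0$ such that, for all $x$ and $i=1,2$,
\[
\varphi_1(|x|)\leq V(x)\leq\varphi_2(|x|),\qquad
V(f(x,0))\leq\alpha V(x),\qquad
V(f(x,\kappa_i(x)))\leq\rho_iV(x).
\]
\end{asp}

Algorithm $A2$ of \cite{dlq} uses a buffer, which we take to be initially empty and long enough for all computed inputs. If $N_k>0$, the buffer is overwritten with $\lfloor N_k/\eta\rfloor$ fine inputs followed by $N_k\bmod\eta$ coarse inputs, computed along the predicted trajectory. If $|x_k|>d$ and $N_k=0$, its first entry is discarded. If $|x_k|\leq d$, it is emptied. The plant then receives the first entry, or zero if there is none. Algorithm $A1$ of \cite{esac} is the case $\eta=1$, $\kappa_2=\kappa_1$.

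\section{The Markov jump model with event-triggering}
\subsection{Buffer modes of $A2$}
Set $\theta_k=-1$ if $|x_k|\leq d$. Otherwise set $\theta_k=1+\eta F_k+C_k$, where $F_k$ and $C_k<\eta$ count the fine and coarse inputs in the buffer. Discarding the first entry turns mode $i$ into mode
\[
s(1)=1,\qquad s(i)=i-1\quad(2\leq i\leq\eta),\qquad s(i)=i-\eta\quad(i>\eta).
\]
Hence, while the state remains outside the threshold, the mode moves on $\{1,\dots,N_{\max}+1\}$ according to the matrix $\Pi^{(A2)}$ whose $i$-th row is
\begin{equation}\label{eq:PiA2}
(0,l_1,\dots,l_{N_{\max}})+l_0\mathbf e_{s(i)}^T .
\end{equation}

\subsection{General model}
The E-MJS model of \cite{dlq} is
\[
y_{k+1}=\psi\big(y_k,\hat\kappa_{(\theta_k)}(y_k)\big),\qquad \theta_k\in\{-1\}\cup\{1,\dots,M\}.
\]
When the trigger is off, written $\beta_k=0$, the deterministic controller $\theta_k=-1$ is used. When it is on, written $\beta_k=1$, one of the modes $1,\dots,M$ is used. These modes switch according to a stochastic matrix $\Pi=(\pi_{ij})$, irrespective of the state. As in \cite[Appendix~C]{dlq}, this means that
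\begin{equation}\label{eq:switch}
\Prob\{\theta_{k+1}=j\mid y_k,\ \theta_k=i,\ \beta_{k+1}=1\}=\pi_{ij},\qquad i,j=1,\dots,M.
\end{equation}
The triggering rule, the mode chosen when the trigger switches on, and the law of $(y_0,\theta_0)$ are not otherwise restricted.

\section{Stochastic stability of the E-MJS model}
The hypotheses are Assumptions 3 and 4 of \cite{dlq}. We write $\V_k=\V(y_k)$.

\begin{asp}\label{as:growth}
There are a function $\V\geq0$ and constants $\sigma_{(i)}\geq0$, $i\in\{-1,1,\dots,M\}$, with $\V(\psi(y,\hat\kappa_{(i)}(y)))\leq\sigma_{(i)}\V(y)$ for all $y$. In particular, $\V_{k+1}\leq\sigma_{(\theta_k)}\V_k$.
\end{asp}

\begin{asp}\label{as:bound}
There is a constant $D\geq0$ such that $\V_k\leq D$ whenever $\beta_k=0$.
\end{asp}

\begin{theorem}[Dang, Ling and Quevedo]\label{th:main}
Consider the E-MJS model under Assumptions \ref{as:growth} and \ref{as:bound}, with $\E\{\V_0\}<\infty$. Suppose that positive numbers $\zeta_{(i)},\nu_{(i)}$ satisfy
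\begin{equation}\label{eq:cert}
\sigma_{(i)}\sum_{j=1}^M\pi_{ij}\zeta_{(j)}-\zeta_{(i)}=-\nu_{(i)},\qquad i=1,\dots,M.
\end{equation}
With minima and maxima of these numbers taken over $1,\dots,M$, define
\[
\xi=1-\frac{\nu_{\min}}{\zeta_{\max}},\qquad
C_1=\frac{\zeta_{\max}}{\zeta_{\min}},\qquad
C_2=\frac{\max\{\zeta_{\min}D,\ |\zeta_{\max}\sigma_{(-1)}-\xi\zeta_{\min}|D\}}{\zeta_{\min}(1-\xi)}.
\]
Then $\xi\in[0,1)$ and, for all $k\geq0$,
\begin{equation}\label{eq:main}
\E\{\V_k\}\leq C_1\xi^k\E\{\V_0\}+(1-\xi^{k+1})C_2 .
\end{equation}
In particular, if $D>0$ and $\sigma_{(1)},\dots,\sigma_{(M)}$ are not all zero, then $\xi\in(0,1)$ and
\begin{equation}\label{eq:strict}
\E\{\V_k\}<C_1\xi^k\E\{\V_0\}+C_2<\infty .
\end{equation}
\end{theorem}

{\bf Proof:} Appendix A.

\begin{remark}
The conclusion in \cite{dlq} is \eqref{eq:strict} with $\xi\in(0,1)$. The three side conditions that we have made explicit are needed for that statement to be true. Finiteness requires $\E\{\V_0\}<\infty$. If $M=1$ and $\sigma_{(1)}=0$, then $\xi=0$. If $M=1$, $D=0$, $\sigma_{(1)}=1/2$, the trigger is always on and $\V_k=2^{-k}$, then the two sides of \eqref{eq:strict} are equal. The bound \eqref{eq:main} covers the last two cases as well.
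\end{remark}

\begin{remark}\label{rm:better}
The proof uses $C_2$ only through the two inequalities \eqref{eq:L}. The theorem therefore remains true when $C_2$ is replaced by the smallest constant that satisfies them,
\[
C_2'=\frac{D}{1-\xi}\max\Big\{1,\frac{C_1\sigma_{(-1)}}{1+\xi}\Big\}\leq C_2 .
\]
We have $C_2'<C_2$ whenever $\xi D>0$ and $C_1\sigma_{(-1)}>1+\xi$.
\end{remark}

Put $\T=\mathrm{diag}\{\sigma_{(1)},\dots,\sigma_{(M)}\}\Pi$, so that \eqref{eq:cert} reads $(I-\T)\zeta=\nu$. The spectral form of the theorem, \cite[Corollary~1]{dlq}, follows from a standard fact about non-negative matrices.

\begin{corol}\label{co:schur}
Equation \eqref{eq:cert} has a solution with $\zeta,\nu\succ0$ if and only if $\T$ is Schur stable. Schur stability of $\T$ may thus replace \eqref{eq:cert} as a hypothesis of Theorem \ref{th:main}.
\end{corol}

{\bf Proof:} Appendix B.

\section{Stochastic stability of E-SAC schemes}
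For completeness, we also derive the E-SAC conditions of \cite{dlq}.

\subsection{Verification of the hypotheses}
Take $y_k=x_k$, $\V=V$ and $M=N_{\max}+1$. There is no noise, so the predicted states are the true ones for as long as the buffered inputs are applied. Thus $u_k=0$ in modes $-1$ and $1$, $u_k=\kappa_1(x_k)$ in modes $2,\dots,\eta$, and $u_k=\kappa_2(x_k)$ in the remaining modes. By Assumption \ref{as:laws}, Assumption \ref{as:growth} holds with the respective factors $\alpha$, $\rho_1$ and $\rho_2$. Assumption \ref{as:bound} holds with $D=\varphi_2(d)>0$.

The history up to time $k$ determines $x_{k+1}$, and hence $\beta_{k+1}$. Given this history and $\beta_{k+1}=1$, the variable $N_{k+1}$ has law $(l_j)$. This proves \eqref{eq:switch} for the matrix \eqref{eq:PiA2}.

\subsection{Stability of $A2$ and $A1$}
Let $\Theta=(l_1,\dots,l_{N_{\max}})^T$. Let $E_2=\rho_1\mathbf e_1+\rho_2\mathbf e_\eta$ if $\eta\geq2$, and $E_2=\rho_2\mathbf e_1$ if $\eta=1$. By \eqref{eq:PiA2}, the matrix $\T$ of $A2$ has the form
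\[
\T^{(A2)}=\begin{bmatrix}l_0\alpha&\alpha\Theta^T\\ l_0E_2&G\end{bmatrix},
\]
where $G$ is non-negative, with row sums at most $\max\{\rho_1,\rho_2\}$.

\begin{corol}\label{co:A2}
Consider $A2$ as described in Section II, under Assumption \ref{as:laws} and with $\E\{V(x_0)\}<\infty$. If $\T^{(A2)}$ is Schur stable, then $\V_k=V(x_k)$ satisfies \eqref{eq:strict} with $\xi\in(0,1)$. If $\rho_1,\rho_2<1$, then $\T^{(A2)}$ is Schur stable if and only if
\[
\Psi\triangleq l_0\alpha\big(1+\Theta^T(I-G)^{-1}E_2\big)<1 .
\]
\end{corol}

{\bf Proof:} Appendix C.

This is \cite[Corollary~2]{dlq}. For $\eta=1$ and $\rho_2=\rho_1$, it gives the condition for $A1$ found in \cite{esac}.

\section{Numerical example}
We take the parameters of \cite[Section~VI]{dlq}, without the disturbance: $N_{\max}=4$, $\eta=2$, $l_0=0.6$, $l_1=\dots=l_4=0.1$, $\alpha=1.35$, $\rho_1=0.9$ and $\rho_2=0.45$. Then $\Psi\approx0.998$, and \eqref{eq:cert} is solved by
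\[
\nu=\one,\qquad \zeta=\one+\frac{1}{0.00145}\,(1.35,\ 0.9,\ 0.45,\ 0.3285,\ 0.207)^T .
\]
This gives $\xi\approx0.99893$, $C_1\approx6.483$ and $C_2\approx7227\,D$. For the same weights, Remark \ref{rm:better} gives $C_2'\approx4081\,D$.

\section{Conclusion}
The stability theorem for the E-MJS model reduces to a scalar recursion for first moments, in which the trigger acts only when it switches on. This gives the bound of \cite{dlq}, under its assumptions and for any initial law with $\E\{\V_0\}<\infty$, with an additive constant that is no larger. As in \cite{dlq}, the conditions are only shown to be sufficient, and process noise is not covered.

\section*{Appendix}
\subsection{Proof of Theorem \ref{th:main}}
Dividing $\zeta$ and $\nu$ by $\zeta_{\min}$ changes none of $\xi,C_1,C_2$, so assume $1\leq\zeta_{(i)}\leq C_1$. By \eqref{eq:cert} and the definition of $\xi$,
\begin{equation}\label{eq:contract}
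0\leq\sigma_{(i)}\sum_{j=1}^M\pi_{ij}\zeta_{(j)}=\zeta_{(i)}-\nu_{(i)}\leq\xi\zeta_{(i)} .
\end{equation}
Hence $0\leq\xi<1$, and $\xi>0$ if one of $\sigma_{(1)},\dots,\sigma_{(M)}$ is positive. The number $L=(1-\xi)C_2=D\max\{1,|C_1\sigma_{(-1)}-\xi|\}$ satisfies
\begin{equation}\label{eq:L}
D\leq L,\qquad C_1\sigma_{(-1)}D\leq(1+\xi)L ,
\end{equation}
the latter because $C_1\sigma_{(-1)}D\leq L+\xi D$. Define the numbers
\[
a_k=\sum_{i=1}^M\zeta_{(i)}\E\{\V_k;\theta_k=i\},\qquad
r_k=\Prob\{\beta_k=0\},\qquad
t_k=\Prob\{\beta_k=0,\ \beta_{k+1}=1\}.
\]
Clearly $t_k\leq r_k$ and $t_k\leq1-r_{k+1}$. Since $\V_k$ is a function of $y_k$, \eqref{eq:switch} gives, for $i,j\geq1$,
\[
\E\{\V_k;\theta_k=i,\theta_{k+1}=j\}=\pi_{ij}\E\{\V_k;\theta_k=i,\beta_{k+1}=1\}\leq\pi_{ij}\E\{\V_k;\theta_k=i\}.
\]
Now insert $\V_{k+1}\leq\sigma_{(\theta_k)}\V_k$ into $a_{k+1}$ and sum over the values of $\theta_k$, recalling that $\V_k\leq D$ when $\theta_k=-1$. With \eqref{eq:contract} and \eqref{eq:L}, we obtain
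\begin{align*}
a_{k+1}&\leq\sum_{i,j=1}^M\sigma_{(i)}\pi_{ij}\zeta_{(j)}\E\{\V_k;\theta_k=i\}+C_1\sigma_{(-1)}D\,t_k\\
&\leq\xi a_k+(1+\xi)L\,t_k\\
&\leq\xi a_k+\xi Lr_k+L(1-r_{k+1}).
\end{align*}
Thus $b_k=a_k+Lr_k$ satisfies $b_{k+1}\leq\xi b_k+L$. Also $\E\{\V_k\}\leq a_k+Dr_k\leq b_k$ and $b_0\leq C_1\E\{\V_0\}+L$. Therefore
\[
\E\{\V_k\}\leq C_1\xi^k\E\{\V_0\}+L(1+\xi+\dots+\xi^k),
\]
which is \eqref{eq:main}. If $\xi>0$ and $D>0$, then $\xi^{k+1}C_2>0$, and \eqref{eq:strict} follows. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{co:schur}}
If $\T$ is Schur stable, take $\nu=\one$ and $\zeta=\sum_{n\geq0}\T^n\one\geq\one$, as in \cite{dlq}. Conversely, a positive solution satisfies $\T\zeta\leq\xi\zeta$ by \eqref{eq:contract}. As $\T$ is non-negative, $0\leq\T^n\zeta\leq\xi^n\zeta$ for all $n$, and so $\T^n\to0$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{co:A2}}
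The first claim follows from Section V-A, Theorem \ref{th:main} and Corollary \ref{co:schur}, since $D>0$ and $\sigma_{(1)}=\alpha>0$.

For the second claim we use the usual Schur complement argument for M-matrices \cite{berman}, in place of the determinant and trace computation of \cite[Lemma~2]{dlq}. The row sums of $G$ are below one, so $R=(I-G)^{-1}=\sum_{n\geq0}G^n$ is non-negative and $R\one\geq\one$. If $\Psi<1$, then for small $\epsilon>0$,
\[
\zeta=\begin{bmatrix}1\\R(l_0E_2+\epsilon\one)\end{bmatrix}\succ0,\qquad
(I-\T^{(A2)})\zeta=\begin{bmatrix}1-\Psi-\epsilon\alpha\Theta^TR\one\\ \epsilon\one\end{bmatrix}\succ0 .
\]
Hence $\T^{(A2)}$ is Schur stable by Corollary \ref{co:schur}. Conversely, if $\T^{(A2)}$ is Schur stable, that corollary gives, after scaling, a vector $\zeta=(1,z^T)^T$ with $(I-\T^{(A2)})\zeta\succ0$. The lower block of this inequality yields $z\geq l_0RE_2$. The first row then yields $1>l_0\alpha+\alpha\Theta^Tz\geq\Psi$. \hfill$\blacksquare$

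\end{document}
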